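# Sharp Oracle Complexity of a Relative Inexact Proximal Gradient Method with an Explicit Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the total inner work of the inexact proximal gradient method of Bello-Cruz, Gonçalves, Melo and Mohr, minimized over all deterministic ways of solving its subproblems. We consider convex problems of unrestricted dimension and size $R$ whose smooth part has a $\nu$-Hölder gradient with constant $L$. When $\nu=1$, we assume that $L$ exceeds a threshold depending on the parameters of the method. Reducing the proximal gradient residual to a small $\eta$ takes $\Theta(\mathcal K)$ outer iterations in the worst case, where $\mathcal K=R(L/\eta)^{1/\nu}$. For a constraint set given by linear minimization, the optimal number of oracle calls is $\Theta(\mathcal K R^2/\eta^2)$. For a sum of two $M$-Lipschitz functions given by their proximal operators, it is $\Theta(\mathcal K M/\eta)$. Thus warm starts, unlimited memory and complete knowledge of the smooth part save at most a constant factor in the worst case. The proof constructs a convex function on which the linesearch poses a fresh subproblem at every iteration.

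**Keywords** Linesearch · Lower bounds · Oracle complexity · Proximal gradient method · Relative error rule

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We study the cost of solving
$$\min\ F(x):=f(x)+g(x)\quad\text{subject to}\quad x\in\mathbb E, \tag{1}$$
where $\mathbb E$ is a Euclidean space, $f:\mathbb E\to\mathbb R$ is convex and continuously differentiable, and $g$ is proper, closed and convex. The solution set $S_*$ is assumed nonempty, and $F_*$ is the optimal value. Write
$$D_f(x',x):=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle .$$

For problems in which $\operatorname{prox}_g$ must itself be computed iteratively, Bello-Cruz, Gonçalves, Melo and Mohr [1] proposed the following scheme. It joins the explicit linesearches of [2, 3] to a relative error rule in the tradition of [4].

> **IPG-ELS.** Fix $x_0\in\operatorname{dom}g$, $\tau\in(0,1]$, $\theta\in(0,1)$, $\gamma_1>1$, $\gamma_2\ge1$ and $\alpha\in[0,1-\tau]$. For $k=0,1,\dots$:
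>
> **1.** Find $(\tilde x_k,v_k,\varepsilon_k)$ such that
> $$v_k\in\nabla f(x_k)+\partial_{\varepsilon_k}g(\tilde x_k)+\tilde x_k-x_k, \tag{2}$$
> $$g(\tilde x_k-v_k)-g(\tilde x_k)-\langle\nabla f(x_k),v_k\rangle+\tfrac{1+\gamma_1}{2}\|v_k\|^2+(1+\gamma_2)\varepsilon_k\le\tfrac{1-\tau-\alpha}{2}\|x_k-\tilde x_k\|^2. \tag{3}$$
> **2.** Stop if $\tilde x_k=x_k$. Otherwise set $y_k:=\tilde x_k-v_k$ and $T_k:=\frac\tau2\|x_k-\tilde x_k\|^2+\frac{\gamma_1}2\|v_k\|^2+\gamma_2\varepsilon_k$.
>
> **3.** Let $\beta_k$ be the largest $\beta\in\{1,\theta,\theta^2,\dots\}$ with
> $$D_f\big(x_k+\beta(y_k-x_k),x_k\big)\le\beta T_k, \tag{4}$$
> and set $x_{k+1}:=x_k+\beta_k(y_k-x_k)$.

For Lipschitz $\nabla f$, it is proved in [1] that $O(1/\delta)$ outer iterations give a $\delta$-optimal value and, if $\alpha\in(0,1-\tau)$, that $O(1/\delta^2)$ give a $\delta$-approximate stationary solution. Step 1 is carried out there by the Frank–Wolfe method when $g$ is an indicator function, and by a Dykstra-like method or ADMM when $g=g_1+g_2$. The inner iterations are not counted, although saving them is the purpose of a relative rule.

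Multiplying the number of outer iterations by the worst-case cost of one subproblem looks wasteful. Consecutive iterates are close, especially when $\beta_k$ is small, so earlier work ought to be reusable. We show that this product is nevertheless the exact worst-case order for the best deterministic inner solver. The result is sharp in $L$, $R$, $M$ and $\eta$ simultaneously, under the restrictions stated in the abstract.

For a Lipschitz gradient with sufficiently large $L$, the orders needed for a $\delta$-optimal value are as follows.

| Access to $g$ | Outer iterations | Oracle calls, rule (3) | Oracle calls, absolute tolerance |
|---|---|---|---|
| linear minimization | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-3})$ | $O(\delta^{-2})$ |
| two proximal operators | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-2})$ | $O(\delta^{-3/2})$ |

So, in the worst case, the relative rule is polynomially more expensive than an absolute one.

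The mechanism is the linesearch. Test (4) measures the curvature of $f$ only along $y_k-x_k$. A large component in a flat direction can therefore hide a smaller component for which the accepted step is unstable. We make this smaller component jump to a new orthogonal direction at every iteration and couple it weakly to the variables on which $g$ acts.

Upper bounds on the total work of inexact proximal gradient methods with particular inner solvers appear in, or follow from, [5–8]. The classical lower bounds treat one optimization problem, and hence only one subproblem. They are due to Jaggi [9] and Lan [10] for linear minimization, and to Woodworth and Srebro [11] for proximal oracles. We borrow the sparsity count from [9, 10], the division of a chain between two functions from [11], and the resisting oracle from [12]. Lower bounds for sequences of linear minimization tasks were recently obtained in online learning [13, 14], where an adversary supplies the losses. Here all tasks must arise from one convex function that is known in advance, whatever admissible errors the solver makes.

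Section 2 fixes the oracle models. Section 3 simplifies the error rule and bounds the cost of one subproblem. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 contains concluding remarks.

## 2 Preliminaries

Throughout, we assume $\tau+\alpha<1$ and fix $\nu\in(0,1]$. Constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $\nu$ and the parameters of the method, unless stated otherwise.

Recall that $n\in\partial_\varepsilon g(y)$ means $g(x)\ge g(y)+\langle n,x-y\rangle-\varepsilon$ for all $x$. Rearranging this definition gives the transportation formula: for $y'\in\operatorname{dom}g$,
$$n\in\partial_\varepsilon g(y)\ \Longrightarrow\ n\in\partial_{\varepsilon'}g(y'),\qquad \varepsilon':=\varepsilon+g(y')-g(y)-\langle n,y'-y\rangle\ge0. \tag{5}$$
We measure progress by the residual
$$\operatorname{res}(x):=\|x-\operatorname{prox}_g(x-\nabla f(x))\|,$$
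and let $k(\eta)$ be the first index with $\operatorname{res}(x_k)\le\eta$. The accuracy measures of [1] are treated in Corollary 5.1.

**Definition 2.1 (Problem Classes).** An instance $(f,g,x_0)$, in any dimension, is *admissible* if $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu$ on $\mathbb E$ and
$$\operatorname{dist}(x_0,S_*)\le R,\qquad F(x_0)-F_*\le R^2,\qquad\|\nabla f(x_0)\|\le R .$$
We consider two kinds of access to $g$.

- **(LO)** $g$ is the indicator function of a compact convex set $C$ of diameter at most $R$. A call returns some minimizer over $C$ of a chosen linear function.
- **(PS)** $g=g_1+g_2$, where each $g_i$ is convex and $M$-Lipschitz on $\mathbb E$. A call at a chosen $(x,\lambda)$, $\lambda>0$, returns $g_i(x)$ and $\operatorname{prox}_{\lambda g_i}(x)$ for $i=1,2$.

**Definition 2.2 (Implementation and Cost).** An *implementation* is a deterministic procedure that delivers the triples of Step 1. It may know $f$, $x_0$ and all parameters, keep all past answers and query arbitrary points, but it learns about $g$ only through the oracle. On every admissible instance, each delivered triple must satisfy (2)–(3), and a triple must be delivered whenever $x_k\notin S_*$. Its *cost* is the number of calls made until $x_{k(\eta)}$ is determined.

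We use two published results.

**Proposition 2.1 (Frank–Wolfe Gap [9, Theorem 2]).** Apply the Frank–Wolfe method with exact linesearch to $\frac12\|\cdot-z\|^2$ over $C$. Within $\ell\ge2$ iterations it produces $y\in C$ with
$$\max_{y'\in C}\langle z-y,y'-y\rangle\le 7\operatorname{diam}(C)^2/(\ell+2).$$

**Proposition 2.2 (Small Gradient Mappings [15]).** Let $\Phi_1$ be proper, closed and convex, let $\Phi_2$ be convex with $1$-Lipschitz gradient, and let $p_*$ minimize $\Phi_1+\Phi_2$. Starting from $p_0$, the method FISTA+FISTA-G uses $O(\ell)$ proximal gradient steps to produce $p$ with
$$\|p-\operatorname{prox}_{\Phi_1}(p-\nabla\Phi_2(p))\|\le C_0\|p_0-p_*\|/\ell^2,$$
where $C_0$ is an absolute constant.

## 3 Inexact Proximal Solutions

Set
$$z_k:=x_k-\nabla f(x_k),\qquad n_k:=z_k-y_k,\qquad r_k:=\|x_k-y_k\|.$$
The first lemma removes $v_k$ from the analysis.

**Lemma 3.1 (Reduced Error Rule).** If (2)–(3) hold, there is $\hat\varepsilon_k\ge0$ such that
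$$n_k\in\partial_{\hat\varepsilon_k}g(y_k),\qquad\hat\varepsilon_k+T_k\le\tfrac12r_k^2,\qquad T_k\ge\tfrac\tau4r_k^2 . \tag{6}$$
Moreover, $\|v_k\|\le r_k$ and $\frac12\operatorname{res}(x_k)\le r_k\le4\operatorname{res}(x_k)$. In particular, the method does not stop unless $\operatorname{res}(x_k)=0$.

*Proof.* Drop the index and put $d:=\|x-\tilde x\|$. By (2), $n\in\partial_\varepsilon g(\tilde x)$. Since $r^2=d^2+2\langle x-\tilde x,v\rangle+\|v\|^2$, formula (5) gives $n\in\partial_{\hat\varepsilon}g(y)$ with
$$\hat\varepsilon=\varepsilon+g(y)-g(\tilde x)-\langle\nabla f(x),v\rangle+\tfrac12\big(r^2-d^2+\|v\|^2\big).$$
Thus (3) reads $\hat\varepsilon+T+\frac\alpha2d^2\le\frac12r^2$. Also $T\ge\frac\tau2(d^2+\|v\|^2)\ge\frac\tau4r^2$, which proves (6).

The bound $\gamma_1\|v\|^2\le2T\le r^2$ gives $\|v\|\le r$. It also forces $r=0$ if $d=0$, because then $r=\|v\|$.

Let $\bar x:=\operatorname{prox}_g(z)$. Adding the subgradient inequalities for $z-\bar x\in\partial g(\bar x)$ and $z-y\in\partial_{\hat\varepsilon}g(y)$ yields
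$$\|y-\bar x\|^2\le\hat\varepsilon. \tag{7}$$
Hence $|r-\operatorname{res}(x)|\le r/\sqrt2$, and the remaining claims follow. ∎

**Lemma 3.2 (Cost of One Subproblem).** Given $z$ and $\varepsilon>0$, a point $y$ with $z-y\in\partial_\varepsilon g(y)$ can be computed with $O(1+R^2/\varepsilon)$ calls in (LO), and with $O(1+M/\sqrt\varepsilon)$ calls in (PS). Consequently, there are implementations that spend $O(1+R^2/\eta^2)$ and $O(1+M/\eta)$ calls, respectively, at every iteration with $\operatorname{res}(x_k)>\eta$.

*Proof.* In (LO), the first claim is Proposition 2.1.

In (PS), we certify the primal point by near-stationarity in the dual, as in [16]. Let
$$\Phi_1:=g_1^*,\qquad \Phi_2(p):=\min_q\big\{g_2^*(q)+\tfrac12\|z-p-q\|^2\big\}.$$
Then $\nabla\Phi_2(p)=-y(p)$, where $y(p):=\operatorname{prox}_{g_2}(z-p)$. The domain of $\Phi_1$ lies in the ball of radius $M$, so a minimizer $p_*$ of $\Phi_1+\Phi_2$ exists and $\|p_*\|\le M$.

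Take $p$ from Proposition 2.2 with $p_0=0$, and set
$$y':=\operatorname{prox}_{g_1}(p+y(p)),\qquad p^+:=p+y(p)-y',\qquad y:=y(p^+).$$
By Moreau's identity, $p^+$ is the proximal gradient step from $p$, and such a step costs two calls. The map $p\mapsto p+y(p)=z-\operatorname{prox}_{g_2^*}(z-p)$ is nonexpansive, so
$$\|y'-y\|\le\|p-p^+\|\le C_0M/\ell^2.$$
We have $p^+\in\partial g_1(y')$ and $z-p^+-y\in\partial g_2(y)$. By (5), $z-y\in\partial_{\varepsilon'}g(y)$ for a computable $\varepsilon'\le2M\|y-y'\|\le2C_0M^2/\ell^2$.

For the second claim, take $v_k=0$. Then (3) becomes $\varepsilon_k\le\mu r_k^2$ with $\mu:=\frac{1-\tau-\alpha}{2(1+\gamma_2)}\le\frac14$. If $\operatorname{res}(x_k)>\eta$ and $\varepsilon_k\le\mu\eta^2/4$, then (7) gives $r_k\ge\eta/2$, so the test is passed. It therefore suffices to run Frank–Wolfe, or the dual method with $\ell=1,2,4,\dots$, until the test holds. ∎

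## 4 Upper Complexity Bounds

The next estimate is the key inequality of [1, Section 5], written in the variables of Lemma 3.1.

**Proposition 4.1 (Descent Inequalities).** For every $x\in\operatorname{dom}g$,
$$F(x_{k+1})-F(x_k)+\beta_k\big[F(x_k)-F(x)\big]\le\tfrac12\|x_k-x\|^2-\tfrac12\|x_{k+1}-x\|^2+\beta_k\big(\hat\varepsilon_k+T_k-\tfrac12r_k^2\big). \tag{8}$$
Moreover, $F(x_{k+1})\le F(x_k)-\frac12\beta_kr_k^2$.

*Proof.* Test (4), the convexity of $f$ and $g$, and the inclusion in (6) give
$$\begin{aligned}\frac{F(x_{k+1})-F(x_k)}{\beta_k}&\le\langle\nabla f(x_k),y_k-x_k\rangle+g(y_k)-g(x_k)+T_k\\&\le F(x)-F(x_k)+\langle x_k-y_k,y_k-x\rangle+\hat\varepsilon_k+T_k .\end{aligned}$$
The choice $x=x_k$ and (6) prove the last claim. To obtain (8), use
$$2\langle x_k-y_k,y_k-x\rangle=\|x_k-x\|^2-\|y_k-x\|^2-r_k^2$$
and $\|x_{k+1}-x\|^2\le(1-\beta_k)\|x_k-x\|^2+\beta_k\|y_k-x\|^2$. ∎

From now on, $\mathcal K:=R(L/\eta)^{1/\nu}$. The following proof uses the familiar device of splitting the run in half [17]. The exponent $1/\nu$ is also known for other proximal gradient methods [18].

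**Theorem 4.1 (Upper Bounds).** Let $\eta\le R$ and $\eta^{1-\nu}\le L$. Every run on an admissible instance has $k(\eta)=O(\mathcal K)$. The implementations of Lemma 3.2 have cost $O(\mathcal KR^2/\eta^2)$ in (LO) and, if $\eta\le M$, cost $O(\mathcal KM/\eta)$ in (PS).

*Proof.* Suppose that $\operatorname{res}(x_k)>\eta$ for all $k<2m$. Then $r_k>\eta/2$ for these $k$. The left side of (4) is at most $L(\beta r_k)^{1+\nu}$, so by (6) the test holds whenever $\beta^\nu\le\tau r_k^{1-\nu}/(4L)$. Hence
$$\beta_k\ge\beta_*:=\theta\big(\tau(\eta/2)^{1-\nu}/(4L)\big)^{1/\nu}.$$
Sum (8) over $k<m$, with $x$ the solution nearest to $x_0$. Since $F(x_k)$ is nonincreasing,
$$F(x_m)-F_*\le3R^2/(2m\beta_*).$$
Iterations $m,\dots,2m-1$ decrease $F$ by at least $m\beta_*\eta^2/8$. Therefore $m\le4R/(\beta_*\eta)=O(\mathcal K)$. Lemma 3.2 gives the cost bounds. ∎

**Remark 4.1 (The Stationarity Bound of [1]).** Let $\nu=1$ and $k=k(\eta)$. The residual pair used in [1] to certify $\tilde x_k$ is $\big(x_k-y_k+\nabla f(\tilde x_k)-\nabla f(x_k),\,\varepsilon_k\big)$. By Lemma 3.1, its entries have size at most $4(1+2L)\eta$ and $8\eta^2$. Thus the bound $O(1/\delta^2)$ in [1] improves to $O(1/\delta)$.

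## 5 Lower Complexity Bounds

### 5.1 A function that prescribes the subproblems

The construction below is independent of the oracle model. Points of $\mathbb E=\mathbb R\times\mathbb R^{K+1}\times H$ are written $x=(u,\xi,w)$. We put $x^\circ:=(u,\xi)$, and superscripts indicate components. The standard basis of $\mathbb R^{K+1}$ is $e_0,\dots,e_K$.

**Proposition 5.1 (Prescribed Subproblems).** There are constants $c,b>0$ with the following property. Suppose that $\eta\le cR$ and $\eta^{1-\nu}\le cL$, and put $s:=2\eta$ and $\rho:=R/5$. There is an integer $K=\Omega(\mathcal K)$ such that, for every Euclidean space $H$ with orthonormal vectors $a_0,\dots,a_K$, one can choose $f$ and $x_0$, with $x_0^w=0$, so that the following holds.

Let $g(x)=g_0(x^\circ)+\hat g(w)$, where $g_0$ is zero or the indicator function of the ball of radius $2\rho$ about the origin, and $\hat g$ is any closed convex function with $\hat g\ge0=\hat g(0)$. Then $(f,g,x_0)$ is admissible, and every run of IPG-ELS satisfies, for $0\le k<K$:

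1. $\operatorname{res}(x_k)\ge2\eta$. Both $x_k$ and $\tilde x_k$ lie within distance $R$ of a solution and have objective value at least $F_*+\eta R/5$.
2. $z_k^w\in\operatorname{span}\{a_0,\dots,a_K\}$ and $\langle a_{k+1},z_k^w\rangle\ge bs$.
3. $\|y_k^w\|\le7s$, and
$$\hat g(y_k^w)+\langle z_k^w-y_k^w,w\rangle\le\hat g(w)+19s^2\qquad\text{for all }w\in H. \tag{9}$$

*Proof.* **Step 1: the function.** Define
$$\zeta:=\frac{1-\theta}{10},\qquad\sigma:=\frac{\sqrt\tau}{21}\,s,\qquad\kappa:=\frac{\zeta\sigma}{24s},\qquad\Lambda:=\frac{40s^2}{\zeta^2\sigma^2},$$
and $C_1:=2\Lambda+21$, $C_2:=5+12C_1/\theta$. All of these except $\sigma$ are constants.

Let $\beta$ be the smallest power of $\theta$ with $C_2s^{1-\nu}\beta^{-\nu}\le L$, and let $K:=\lfloor\rho/(8\beta s)\rfloor$. For small enough $c$,
$$\beta\le\tau/4,\qquad 18s^2/\rho\le\zeta\sigma/4,\qquad s\le\rho/100,\qquad K=\Omega(\mathcal K). \tag{10}$$

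Let $\chi(0)=0$ and $\chi'(t)=\min\{1,(4t-\frac12)_+\}$. Thus $\chi'=0$ on $(-\infty,\frac18]$ and $\chi'=1$ on $[\frac38,\infty)$. For $Y\in\mathbb R^{K+1}$, set
$$h(Y):=\tfrac14\|Y\|^2+\sum_{j=0}^{K-1}\chi\big(\tfrac12Y_j-Y_{j+1}\big)+\frac\Lambda2\sum_{j=0}^K(Y_j-1-\zeta)_+^2 .$$
We call the last sum the *wall*. The function $h$ is convex, and $h\ge0=h(0)$. Without the wall, its gradient is Lipschitz with constant $\frac12+4(\frac32)^2=9.5$.

Let $A:\mathbb R^{K+1}\to H$ be the linear isometry with $Ae_j=a_j$, and put
$$Y(x):=\frac{\xi+\kappa A^\top w}{\beta\sigma},\qquad\psi(\xi,w):=\beta\sigma^2h(Y(x))+\tfrac12\|w\|^2 .$$
The gradient of $\psi$ is $(C_1/\beta)$-Lipschitz.

Let $\psi_G$ be the infimal convolution of $\psi$ with $G\|\cdot\|$, where $G:=(2+6C_1/\theta)s$. Its conjugate is the restriction of $\psi^*$ to the ball of radius $G$. Hence $\nabla\psi_G$ is $(C_1/\beta)$-Lipschitz and bounded by $G$. Also $0\le\psi_G\le\psi$, and the values and gradients of $\psi_G$ and $\psi$ agree wherever $\|\nabla\psi\|\le G$.

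Finally, let $f_0(\rho+s)=0$ and $f_0'(u)=-\min\{s,(\rho+s-u)_+\}$, and define
$$f(x):=f_0(u)+\psi_G(\xi,w),\qquad x_0:=(0,\beta\sigma e_0,0).$$
Then
$$\|\nabla f(x)-\nabla f(x')\|\le C_2s\min\Big\{\frac{\|x-x'\|}{\beta s},1\Big\}\le L\|x-x'\|^\nu .$$
The point $x_*:=(\rho+s,0,0)$ is a solution, $F_*=0$, and $F(x)\ge s(\rho-u)$ everywhere. Moreover, $\|x_0-x_*\|\le\rho+2s$, $F(x_0)\le s\rho+2s^2$ and $\|\nabla f(x_0)\|\le3s$. So the instance is admissible.

**Step 2: the invariant.** We prove by induction that, for $k\le K$,
$$0\le u_k\le2k\beta s,\qquad\|w_k\|\le s,\qquad E_k:=Y(x_k)-e_k\ \text{ satisfies }\ \|E_k\|\le\zeta . \tag{11}$$
This is clear for $k=0$. Assume it for some $k<K$. Then $u_k\le\rho/4$ and $\|\xi_k\|\le s$.

At $Y=Y(x_k)$, the wall and its gradient vanish. The argument $\frac12Y_j-Y_{j+1}$ is within $\frac{\sqrt5}2\zeta<\frac18$ of $\frac12$ for $j=k$, of $-1$ for $j=k-1$, and of $0$ otherwise. Consequently,
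$$m_k:=\nabla h(Y(x_k))=e_k-e_{k+1}+\tfrac12E_k,\qquad\|m_k\|\le\tfrac32 .$$
It follows that $\|\nabla\psi(\xi_k,w_k)\|\le2s\le G$, and so
$$z_k=\big(u_k+s,\ \xi_k-\sigma m_k,\ -\kappa\sigma Am_k\big). \tag{12}$$
This proves item 2 with $b:=\kappa\sigma/(2s)$. It also shows that $\|z_k^w\|\le s/100$.

**Step 3: the inexact solution.** We have $\operatorname{prox}_{g_0}(z_k^\circ)=z_k^\circ$, and $\|\operatorname{prox}_{\hat g}(z_k^w)\|\le\|z_k^w\|$ because $0$ minimizes $\hat g$. Hence $s\le\operatorname{res}(x_k)\le\frac32s$, and Lemma 3.1 gives
$$\tfrac12s\le r_k\le6s,\qquad\hat\varepsilon_k+T_k\le18s^2 . \tag{13}$$
Since $\|\tilde x_k-x_k\|\le2r_k\le12s$, the $u$-components of $x_k$ and $\tilde x_k$ are at most $\rho/2$, and both points lie within $R$ of $x_*$. This proves item 1.

By separability, $n_k^w\in\partial_{\hat\varepsilon_k}\hat g(y_k^w)$. Together with $\langle n_k^w,y_k^w\rangle\le\frac14\|z_k^w\|^2$ and (13), this gives (9). Also $\|y_k^w\|\le\|w_k\|+r_k\le7s$, which completes item 3.

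Similarly, $n_k^\circ\in\partial_{\hat\varepsilon_k}g_0(y_k^\circ)$. As $\|y_k^\circ\|\le\rho$, the function $g_0$ vanishes on the ball of radius $\rho$ about $y_k^\circ$. By (10),
$$\|n_k^\circ\|\le\hat\varepsilon_k/\rho\le\zeta\sigma/4 . \tag{14}$$

Put $\Delta:=y_k^w-w_k$ and $x(t):=x_k+t\beta(y_k-x_k)$. By (12),
$$Y(x(t))=e_k+E_k+t(-m_k+\omega),\qquad\omega:=\frac{-n_k^\xi+\kappa A^\top\Delta}{\sigma}. \tag{15}$$
By (13) and (14), $\|\omega\|\le\zeta/4+6\kappa s/\sigma=\zeta/2$.

**Step 4: the linesearch returns $\beta$.** For $0\le t\le1/\theta$, we have $\|x(t)-x_k\|\le6\beta s/\theta\le6s$. Thus $\|\nabla\psi\|\le G$ at $x(t)$, and $f_0$ is affine on this segment. Therefore
$$D_f(x(t),x_k)=\beta\sigma^2D_h\big(Y(x(t)),Y(x_k)\big)+\tfrac12t^2\beta^2\|\Delta\|^2 .$$

For $t=1$, (15) gives
$$Y(x(1))=e_{k+1}+\tfrac12E_k+\omega,\qquad\|\tfrac12E_k+\omega\|\le\zeta . \tag{16}$$
The wall is inactive at both endpoints, so $D_h\le\frac{9.5}{2}(\sqrt2+2\zeta)^2\le13$. Since $13\sigma^2\le\tau s^2/32\le\tau r_k^2/8$ and $\beta\le\tau/4$,
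$$D_f(x(1),x_k)\le\beta\tau r_k^2/4\le\beta T_k .$$
Hence $\beta$ passes (4).

For $t=1/\theta$, coordinate $k+1$ of (15) is at least $t(1-\zeta)-\zeta$. It exceeds $1+\zeta$ by at least $t(1-\theta-3\zeta)\ge t\zeta$. The wall alone then gives
$$D_f(x(t),x_k)\ge\tfrac12\beta\sigma^2\Lambda\zeta^2t^2=20\beta s^2t^2>t\beta T_k .$$
Hence $\beta/\theta$ fails (4). By convexity, $D_f(x(t),x_k)/t$ is nondecreasing in $t$, so all larger trial steps fail too. Thus $\beta_k=\beta$.

**Step 5: closing the induction.** Equation (16) gives $\|E_{k+1}\|\le\zeta$. By (12) and (14), $0\le u_{k+1}-u_k\le2\beta s$, and $\|y_k^\circ-x_k^\circ\|\le1.1s$.

Testing $n_k^w\in\partial_{\hat\varepsilon_k}\hat g(y_k^w)$ at $0$ and using $\hat\varepsilon_k\le r_k^2/2$, we get
$$\|w_k+\Delta\|^2\le\langle z_k^w,y_k^w\rangle+\tfrac12r_k^2\le s^2+\tfrac12\|\Delta\|^2 .$$
Equivalently, $2\langle w_k,\Delta\rangle+\frac12\|\Delta\|^2\le s^2-\|w_k\|^2$. Since $\beta\le\frac12$,
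$$\|w_{k+1}\|^2=\|w_k+\beta\Delta\|^2\le(1-\beta)\|w_k\|^2+\beta s^2\le s^2 .$$
This proves (11) for $k+1$. ∎

By item 1, every run on these instances has $k(\eta)\ge K$. It remains to choose $\hat g$ so that the $K$ subproblems cannot share work.

### 5.2 Linear minimization

**Theorem 5.1 (Lower Bound for (LO)).** There is a constant $c>0$ such that, if $\eta\le cR$ and $\eta^{1-\nu}\le cL$, every implementation has cost $\Omega(\mathcal KR^2/\eta^2)$ on some admissible instance of (LO).

*Proof.* Let $N:=\lfloor(b\rho/(20s))^2\rfloor$, which is $\Omega(R^2/\eta^2)$ for small $c$. Divide the coordinates of $H:=\mathbb R^{(K+1)N}$ into blocks $0,\dots,K$ of size $N$. Let $a_j$ equal $N^{-1/2}$ on block $j$ and zero elsewhere. Apply Proposition 5.1 with $g$ the indicator function of
$$C:=\{x:\ \|x^\circ\|\le2\rho,\ \|w\|_1\le\rho\},$$
whose diameter is at most $R$. Let the oracle always return a minimizer whose $w$-component has exactly one nonzero coordinate.

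Taking the vertices of the $\ell_1$-ball in (9) gives $\|z_k^w-y_k^w\|_\infty\le19s^2/\rho$. On block $k+1$, every coordinate of $z_k^w$ is at least $bs/\sqrt N\ge20s^2/\rho$. So $y_k^w$ is nonzero throughout that block.

Let $C'$ be the convex hull of $x_0$ and the answers received until the triple with index $K-1$ is delivered. Replacing $C$ by $C'$ gives an admissible instance for which the same answers are valid. The implementation delivers the same $K$ triples on that instance, so (3) forces $y_0,\dots,y_{K-1}\in C'$.

Since $x_0^w=0$, the answers must cover all coordinates of blocks $1,\dots,K$. There are therefore at least $KN$ of them. ∎

### 5.3 Two proximal operators

A proximal call can act on many coordinates at once. If the subproblems occupied known disjoint blocks, they could be solved in parallel. We prevent this by building the blocks adaptively and counting dimensions.

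**Theorem 5.2 (Lower Bound for (PS)).** There is a constant $c>0$ such that, if $\eta\le c\min\{R,M\}$ and $\eta^{1-\nu}\le cL$, every implementation has cost $\Omega(\mathcal KM/\eta)$ on some admissible instance of (PS).

*Proof.* Put $N:=M/s$, $b_1:=(b/48)^2$ and $Q:=\lceil b_1KN/2\rceil$. Choose $c$ so that $N\ge1$ and $b_1N>6$.

Let $Z$ be a Euclidean space of dimension $K+1+3(Q+K)$ containing $W:=\mathbb R^{K+1}$. Take $H:=W\times Z\times Z$, with elements $w=(w^0,w^1,w^2)$, and $a_i:=(e_i,0,0)$. Fix $f$ and $x_0$ by Proposition 5.1, and let $g_0=0$.

We will construct orthonormal vectors $q_1,\dots,q_m\in Z$ and orthonormal vectors $p_1,\dots,p_m\in Z\cap W^\perp$. They define the pairwise orthogonal *links*
$$c_i:=(-e_i/\sqrt N,\,e_i,\,0)\quad(0\le i\le K),\qquad d_j:=(0,\,p_j,\,-q_j)\quad(1\le j\le m),$$
and the functions
$$g_1(x):=\frac M2\|w^1-w^2\|,\qquad g_2(x):=\frac M2\Big(\sum_i\langle c_i,w\rangle^2+\sum_j\langle d_j,w\rangle^2\Big)^{1/2}.$$
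The links have norm at most $\sqrt2$, so both functions are $M$-Lipschitz. Their sum depends only on $w$ and is an allowed $\hat g$.

**Step 1: the resisting oracle.** Start with $W_0:=W$. We process the $w$-component of every query, and of every delivered point $y_k$, in order of appearance. For the $t$-th processed vector $w$, do the following.

- Choose a unit vector $q_t\in W_{t-1}$ such that the projection of $w^2$ onto $W_{t-1}$ is a multiple of $q_t$.
- Choose a unit vector $p_t$ orthogonal to $W$, to $p_1,\dots,p_{t-1}$, and to the components $w^1,w^2$ of all vectors processed so far, including the current one.
- Set $W_t:=(W_{t-1}\cap q_t^\perp)\oplus\mathbb Rp_t$.

Queries are answered using the links defined so far. We stop once $Q$ calls have been made or $K$ triples have been delivered. The number $m$ of processed vectors is at most $Q+K$, so $Z$ is large enough.

By induction, we have the orthogonal decompositions
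$$U_t:=W\oplus\operatorname{span}\{p_1,\dots,p_t\}=\operatorname{span}\{q_1,\dots,q_t\}\oplus W_t . \tag{17}$$
If $w$ is processed at step $t$, then $w^2\perp W_j$ and $w^1\perp p_j$ for all $j\ge t$. In particular, $w\perp d_j$ for $j>t$.

This makes the answers consistent with the final $g_2$. Indeed, let $g_2^{(t)}\le g_2$ be the function formed from the links available at step $t$. Its proximal point at $w$ differs from $w$ by a combination of those links, so it too is orthogonal to all later links. Thus $g_2^{(t)}$ and $g_2$ agree at $w$ and at that proximal point. The latter is therefore also the proximal point for $g_2$.

If $Q$ calls were made, we are done. Suppose instead that $K$ triples were delivered with fewer than $Q$ calls. Then
$$m\le b_1KN/2+K. \tag{18}$$

**Step 2: a dimension count.** Define a linear map $\Gamma:U_m\to W$ recursively by $\Gamma e_i=e_i$ and $\Gamma p_t=\Gamma q_t$. The space $W_t$ is obtained from $W_{t-1}$ by replacing one vector of an orthonormal basis with a vector having the same image. Hence $\Gamma$ is an isometry on every $W_t$, and $\|\Gamma p_t\|=1$.

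The vectors $\varphi_i:=\Gamma^\top e_i\in U_m$ thus satisfy
$$\langle\varphi_i,e_l\rangle=\delta_{il},\qquad\langle\varphi_i,p_j\rangle=\langle\varphi_i,q_j\rangle,\qquad\sum_{i=0}^K\|\varphi_i\|^2=K+1+m . \tag{19}$$
The last identity is the squared Frobenius norm of $\Gamma$, computed in the basis $e_0,\dots,e_K,p_1,\dots,p_m$.

**Step 3: each subproblem makes one $\varphi_i$ long.** Fix $k<K$ and $i:=k+1$. Write $y_k^w=(y^0,y^1,y^2)$ and $z_k^w=(z^0,0,0)$, so that $z_i^0\ge bs$.

By (19), $\hat g$ vanishes on the line spanned by $(\sqrt Ne_i,\varphi_i,\varphi_i)$. Inequality (9) forces $z_k^w-y_k^w$ to be orthogonal to this line. Since $\|y_k^w\|\le7s$,
$$|z_i^0-y_i^0|=\frac{|\langle\varphi_i,y^1+y^2\rangle|}{\sqrt N}\le\frac{10s}{\sqrt N}\|\varphi_i\| . \tag{20}$$

Next, expand $\langle\varphi_i,y^1\rangle$ in the first decomposition of (17) and $\langle\varphi_i,y^2\rangle$ in the second. Since $y_k^w$ was processed, $y^2\perp W_m$. Using (19), we obtain
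$$\langle\varphi_i,y^1-y^2\rangle=\frac{y_i^0}{\sqrt N}+\langle c_i,y_k^w\rangle+\sum_{j=1}^m\langle\varphi_i,p_j\rangle\langle d_j,y_k^w\rangle .$$
Here $1+\sum_j\langle\varphi_i,p_j\rangle^2=\|\varphi_i\|^2$. The Cauchy–Schwarz inequality, (9) at $w=0$, and $M=Ns$ give
$$|y_i^0|\le\sqrt N\,\|\varphi_i\|\,\frac{2\hat g(y_k^w)}{M}\le\frac{38s}{\sqrt N}\|\varphi_i\| . \tag{21}$$

Adding (20) and (21) yields $\|\varphi_i\|^2\ge b_1N$ for $i=1,\dots,K$. By (18) and (19),
$$b_1KN\le K+1+m\le b_1KN/2+3K,$$
which contradicts $b_1N>6$. Hence the cost is at least $Q=\Omega(\mathcal KM/\eta)$. ∎

Theorems 4.1, 5.1 and 5.2 match. In particular, the Frank–Wolfe inner solver proposed in [1] is optimal up to a constant factor. Theorem 5.2 covers the Dykstra-like and ADMM solvers of [1], with or without warm starts.

### 5.4 Function values and approximate stationarity

As in [1], a point $x$ is a *$\delta$-approximate stationary solution* if $v\in\nabla f(x)+\partial_\varepsilon g(x)$ for some $v,\varepsilon$ with $\max\{\|v\|,\varepsilon\}\le\delta$.

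**Corollary 5.1 (Complexity in the Measures of [1]).** Fix $L$, $R$ and $M$, with $L$ sufficiently large if $\nu=1$. Stop at the first point of $x_0,\tilde x_0,x_1,\tilde x_1,\dots$ that is $\delta$-optimal in value or, alternatively, at the first that is a $\delta$-approximate stationary solution. As $\delta\downarrow0$, with constants now depending also on $L,R,M$:

- the worst-case number of outer iterations is $\Theta(\delta^{-1/\nu})$;
- the optimal worst-case number of calls in (LO) is $\Theta(\delta^{-2-1/\nu})$;
- the optimal worst-case number of calls in (PS) is $\Theta(\delta^{-1-1/\nu})$.

*Proof.* A $\delta$-approximate stationary solution $x$ satisfies $F(x)-F_*\le\delta(1+\operatorname{dist}(x,S_*))$. For the lower bounds, take $\eta=6\delta(1+R)/R$. By item 1 of Proposition 5.1, none of $x_k,\tilde x_k$ with $k<K$ meets either stopping rule. The proofs of Theorems 5.1 and 5.2 then apply.

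For the upper bounds, let $x_*$ be the solution nearest to $x_0$. Summing (8) gives $\|x_k-x_*\|^2\le3R^2$, so $\|\nabla f(x_k)\|\le R+L(3R)^\nu$. Put $G_0:=R+L(3R)^\nu+2M$ and $\bar x_k:=\operatorname{prox}_g(z_k)$. In both models, $g$ is $2M$-Lipschitz on its domain. Applying (5) to $z_k-\bar x_k\in\partial g(\bar x_k)$ gives
$$x_k-\bar x_k\in\nabla f(x_k)+\partial_{G_0\operatorname{res}(x_k)}\,g(x_k).$$
Hence $F(x_k)-F_*\le(G_0+2R)\operatorname{res}(x_k)$. Now use Theorem 4.1 with $\eta=\delta/(1+G_0+2R)$. ∎

**Remark 5.1 (An Absolute Tolerance Is Cheaper).** Let $\nu=1$. Replace Steps 1–2 by the requirement $z_k-y_k\in\partial_{\delta/2}g(y_k)$, and take $T_k=\frac\tau2r_k^2$. Then $\beta_k\ge\min\{1,\theta\tau/L\}$, and the proof of (8) remains valid with $\hat\varepsilon_k=\delta/2$. Summation gives
$$\sum_{k<m}\beta_k\big(F(x_k)-F_*-\tfrac\delta2\big)\le\tfrac32R^2 .$$
For fixed $L,R,M$, some iterate among the first $O(1/\delta)$ is therefore $\delta$-optimal. By Lemma 3.2, the total number of calls is $O(\delta^{-2})$ in (LO) and $O(\delta^{-3/2})$ in (PS). These are the entries in the last column of the table in Section 1.

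## 6 Conclusions

In both oracle models, the optimal worst-case cost of IPG-ELS has the order of its outer iteration count times the cost of one subproblem solved from scratch. No deterministic inner solver can improve this order. An improvement must change the error rule, the linesearch or the problem class.

The lower bounds use dimensions that grow as $\eta\downarrow0$. They do not conflict with the favorable experiments in [1] or with faster rates under error bounds [8]. They also rely on the linesearch accepting unstable steps. We have not determined the optimal cost for Lipschitz gradients with small $L$, or for randomized implementations in (PS).
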